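# Offline Policy Evaluation under Global Confounding without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A global confounder is an unrecorded variable that stays fixed during an episode and affects both the logged actions and the transitions. Kausik, Lu, Tan, Makar, Wang and Tewari bounded the sample complexity of offline policy evaluation in this setting. They assumed that the confounder values induce well separated dynamics, so that trajectories can be clustered.

We remove the separation assumption and determine the cost of doing so. Suppose only that the behavior chains mix and that their stationary distributions cover the evaluation policy with ratio $\tau$. For bounded mixing time and $U\ge\log n$ confounder values, the minimax error from $n$ trajectories of length $H\gtrsim\log^2 n$ is $H\tau/\log n$, up to a factor polylogarithmic in $U$. The upper bound is uniform over covered policies, so it also gives global policy optimization.

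We also strengthen the original theorem under its own assumptions. We shorten the required horizon, make it independent of $U$, and remove the sample requirement for clustering.

## 1 Introduction

Records of sequential decisions often omit a lasting trait of the individual being treated. If that trait influenced both the decisions and their consequences, a policy evaluated on the pooled records can look much better or worse than it is. Kausik et al. [1] call such a trait a *global confounder*. The records then come from a mixture of $U$ Markov decision processes (MDPs), each with its own unknown behavior policy.

Theorem 7 of [1] gives a sample complexity for offline policy evaluation (OPE) in this model. Its method clusters the trajectories exactly and then evaluates the policy in each cluster. Clustering relies on *separation*: any two of the MDPs must differ by $\Delta$ at a state-action pair that both visit with frequency $\alpha$. The clustering guarantee it uses, from [2], needs about $U^2S/(P_{\min}^2\alpha^3\Delta^8)$ trajectories of length about $U^{3/2}t_{mix}/(\alpha^3\Delta^6)$. Here $S$ is the number of states, $t_{mix}$ is the mixing time, and $P_{\min}$ is the probability of the rarest confounder value. Two similar subpopulations are therefore enough to make the guarantee vacuous.

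| | Theorem 7 of [1] | Upper bounds here | Lower bounds here |
|---|---|---|---|
| Without separation | No guarantee | Error $\tilde O(H\tau t_{mix}/\log n)$ (Theorem 2) | Error $\Omega(H\tau/\log n)$ (Theorem 1) |
| With separation | Horizon $\tilde O\big(U^{3/2}t_{mix}/(\alpha^3\Delta^6)\big)$ | Horizon $\tilde O\big((t_{mix}+\Delta^{-2})/\alpha\big)$, leading error $O(H\sqrt{\tau/n})$ (Theorem 4) | Error $\Omega(H\sqrt{\tau/n})$, and error $He^{-O(H/t_{mix})}$ with infinite data (Theorem 5) |

*Table 1: OPE under global confounding. The coverage ratio is $\tau$.*

We ask three questions.

- **Q.1.** *Can a policy be evaluated with no separation at all, and at what rate?*
- **Q.2.** *When separation holds, how long and how numerous must the trajectories be?*
- **Q.3.** *Can a near-optimal policy be found without recovering the confounder?*

**Paper Structure and Contributions.** Table 1 summarizes the answers.

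*OPE without Separation, Section 3.* Theorem 1 shows that deleting separation from Theorem 7 of [1] makes polynomial sample complexity impossible, even with two states. Theorem 2, our main result, shows that evaluation is still possible under mixing and stationary coverage. For bounded mixing time, the two theorems identify the logarithm of the sample complexity for error $\varepsilon H$ as $\tilde\Theta(\tau/\varepsilon)$.

*OPE with Separation, Section 4.* Theorem 4 improves Theorem 7 of [1] under the same assumptions, using a polynomial-time algorithm. Theorem 5 shows that its leading error term is optimal and that the horizon must grow with the desired accuracy.

*Policy Optimization, Section 5.* We obtain a globally near-optimal policy within any covered class.

**Related Work.** Lee et al. [3] give near-optimal clustering rates for mixtures of ergodic Markov chains. Their rates are governed by a divergence between the components, and they do not treat OPE. Chen et al. [4] determine a near-sharp horizon threshold for online learning of separated latent MDPs. Kwon et al. [5] need no separation, but their learner chooses the data-collection policies, which do not see the latent variable, and their bounds are exponential in $U$.

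Polynomial approximation has been used to learn mixtures from grouped samples [6, 7] and to estimate average effects in panel models [8, 9]. In particular, Vinayak et al. [7] show that observing many coins improves the resolution of their bias distribution as if each coin had been tossed logarithmically more often. Theorem 2 rests on an effect of this kind. Theorem 1 adapts the Chebyshev moment-matching argument of Wu and Yang [10] for support size estimation. Other borrowed ideas are credited where they are used.

## 2 Setup and Assumptions

### 2.1 Background

There are $S$ states, $A$ actions, and a known reward $r(s,a)\in[0,1]$. We write $x=(s,a)$. A *model* $M$ consists of weights $P(u)$ on at most $U$ confounder values and one *component* for each value. A component specifies an initial distribution, a transition kernel $P_u(\cdot\mid x)$, and a behavior policy $\pi_b(\cdot\mid s,u)$. The kernel and the behavior policy do not depend on time. All of these are unknown.

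Each episode draws $u$ once and records $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. We observe $n$ independent episodes, whose common law is $\mathcal L_M$.

An evaluation policy $\pi$ is Markov, may depend on time, and does not see $u$. Let $V_u(\pi)$ be its expected $H$-step return from a given state $s_0$ under $P_u$. The target of estimation is
$$V_M(\pi)=\sum_uP(u)V_u(\pi)\in[0,H].$$
In component $u$, let $d^\pi_{u,h}$ and $d^b_{u,h}$ be the laws of $x_h$ under $\pi$ and under the behavior policy.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $Q(f)$ for the mean of $f$ under $Q$.

### 2.2 Assumptions on Mixing, Separation and Coverage

The first two assumptions are those of [1].

**Assumption 1 (Mixing).** For each $u$, the behavior chain on state-action pairs has a stationary distribution $d_u$. From any start, it is within total variation $1/4$ of $d_u$ after $t_{mix}$ steps.

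**Assumption 2 (Separation).** For all $u\ne u'$ there is a pair $x$ with $d_u(x),d_{u'}(x)\ge\alpha$ and $\|P_u(\cdot\mid x)-P_{u'}(\cdot\mid x)\|_2\ge\Delta$.

We use two forms of coverage.

**Assumption 3 (Stepwise Coverage).** $d^\pi_{u,h}(x)\le\tau d^b_{u,h}(x)$ for all $u,h,x$.

**Assumption 4 (Stationary Coverage).** $\frac1H\sum_{h=1}^Hd^\pi_{u,h}(x)\le\tau d_u(x)$ for all $u,x$.

The concentrability assumption of [1], which is applied within each cluster, bounds state ratios by $\tau_s$ and action ratios by $\tau_a$. It also bounds the relevant state probabilities below by $d_m$. It implies Assumption 3 with $\tau=\tau_s\tau_a$. Assumption 3 in turn implies Assumption 4 when logging starts in stationarity. We never require the evaluation policy to mix.

## 3 OPE without Separation

We begin with the limit on what any estimator can do.

**Theorem 1 (Lower Bound without Separation).** *Let $H\ge U\ge3$, $\tau\ge16$ and $n\ge1$. There are a policy $\pi$ and two models, with two states, three actions and $U$ confounder values, that satisfy Assumptions 1, 3 and 4 with $t_{mix}=3$ and have the following property. On one of the two models, any estimator errs by at least*
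$$cH\min\Big\{1,\ \frac\tau U\,n^{-1/U}\Big\}$$
*with probability at least $1/3$.*

The proof is in Appendix A. Its models have $\tau_s\le4$, $\tau_a\le\tau/4$ and $d_m\ge1/4$, so separation is the only assumption of Theorem 7 of [1] that they violate. Taking $U\approx\log n$ gives an error of order $H\tau/\log n$.

Without separation, stepwise coverage alone is not enough for any positive result. Appendix A.3 gives an example with error $\Omega(H)$ at infinite sample size. We therefore work under stationary coverage.

### 3.1 Minimum-Distance OPE

The estimator fits the law of whole trajectories and never assigns a trajectory to a component.

> **Algorithm 1: Minimum-Distance OPE**
>
> **Input:** $U$, $t_{mix}$, $\tau$, a policy class $\Pi$, and an integer $k$.
>
> 1. Let $\mathfrak M$ be the set of models that satisfy Assumption 1, and Assumption 4 for every $\pi\in\Pi$. Take a smallest $\mathfrak N\subseteq\mathfrak M$ whose trajectory laws approximate those of $\mathfrak M$ within $e^{-4k}/6$ in $\ell_1$.
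> 2. For each $M_1,M_2\in\mathfrak N$, form the event $\{\mathcal L_{M_1}>\mathcal L_{M_2}\}$.
> 3. Choose $\hat M\in\mathfrak N$ to minimize the largest difference, over these events, between model probability and empirical frequency.
> 4. **Return** $V_{\hat M}(\pi)$ for $\pi\in\Pi$.

**Theorem 2 (Sample Complexity without Separation).** *There is an absolute constant $C$ such that the following holds. Suppose Assumption 1 holds, and Assumption 4 holds for every $\pi\in\Pi$. Let $k\ge2$ be an integer and let $\delta\in(0,1)$. If*
$$H\ge Ct_{mix}k^2\qquad\text{and}\qquad n\ge e^{Ck}\,US^2A\log\frac{USAH}\delta,$$
*then with probability at least $1-\delta$,*
$$\sup_{\pi\in\Pi}|V_{\hat M}(\pi)-V_M(\pi)|\le H\,\frac{\tau t_{mix}\,(C\log(Uk))^C}{k}.$$

The parameters $\alpha$, $\Delta$, $P_{\min}$ and $d_m$ do not appear. For error $\varepsilon H$ it suffices to take $k=\tilde O(\tau t_{mix}/\varepsilon)$, where $\tilde O$ hides powers of $\log(U\tau t_{mix}/\varepsilon)$. The required horizon is then independent of $S$ and $A$, and polylogarithmic in $U$. Conversely, Theorem 1 with $U\asymp\tau/\varepsilon$ shows that $\exp(\Omega(\tau/\varepsilon))$ trajectories are needed.

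**Corollary 3 (Minimax Rate).** *Let $S\ge2$, $A\ge3$, $t_{mix}\ge3$ and $16\le\tau\le\log n\le U$. Suppose $H\ge Ct_{mix}\log^2n$ and $US^2A\log(USAHn)\le\sqrt n$. Let $R^*$ be the minimax expected absolute error over problems with at most $S$ states, $A$ actions and $U$ confounder values that satisfy Assumptions 1 and 4. Then*
$$c\,\frac{H\tau}{\log n}\ \le\ R^*\ \le\ t_{mix}(C\log U)^C\,\frac{H\tau}{\log n}.$$

### 3.2 Outline of the Proof

We show that two models with nearly equal trajectory laws have nearly equal values. There are three steps.

1. Mixing turns one trajectory into $k$ nearly independent blocks. If two components have block laws within Hellinger distance $\omega$, their stationary transition laws are within squared Hellinger distance about $t_{mix}k\omega^2/H$ (Appendix B).
2. Near a given component, the value has a linear approximation. Its error, divided by $H$, is about $\tau H$ times that squared distance (Appendix C).
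3. A classifier using $k$ blocks resolves only $\omega\approx k^{-1/2}$, which gives nothing here. We construct *signed* weights, of magnitude $e^{O(k)}$, whose expectations act as a classifier with resolution $\omega=\tilde O(1/k)$ (Appendix D).

The relative error is then about $\tau t_{mix}k\omega^2=\tilde O(\tau t_{mix}/k)$. The magnitude of the weights accounts for the factor $e^{Ck}$ in the sample size. Appendix E combines the steps.

## 4 OPE with Separation

Under separation, trajectories can be compared directly. An empirical distribution concentrates in $\ell_2$ at a rate independent of $S$, so the subspace estimation step of [2] is unnecessary. Within each cluster we stitch logged transitions into rollouts, following Fonteneau et al. [11] and Mandel et al. [12].

> **Algorithm 2: Pairwise Clustering and Stitching**
>
> **Input:** $\alpha$, $\Delta$, $\tau$, and a policy $\pi$.
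>
> 1. Put $m=\lfloor\alpha H/32\rfloor$. Call $x$ *frequent* in a trajectory if it is visited at least $2m$ times. For each frequent $x$, record the empirical law of the successors at visits $m+1,\dots,2m$.
> 2. Link two trajectories if these laws are at $\ell_2$ distance less than $\Delta/2$ at every pair frequent in both. The clusters are the connected components. Let $n_u$ be their sizes.
> 3. In cluster $u$, start $k_u=\lfloor n_u/(3\tau)\rfloor$ rollouts at $s_0$. At step $h$, each rollout draws an action from $\pi$ and follows the first unused transition in the cluster with the same $(h,s,a)$. It stops if there is none.
> 4. Let $\hat V_u$ be the average return of the rollouts, or $0$ if $k_u=0$. **Return** $\hat V=\sum_u(n_u/n)\hat V_u$.

**Theorem 4 (Sample Complexity with Separation).** *Suppose Assumptions 1 and 2 hold and*
$$H\ge C\,\frac{t_{mix}+\Delta^{-2}}\alpha\,\log\frac{2n}{\alpha\delta}.$$
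*Then the clusters of Algorithm 2 are exact with probability at least $1-\delta$. If Assumption 3 also holds, then*
$$\mathbb E|\hat V-V_M(\pi)|\le C\Big(H\sqrt{\frac\tau n}+\frac{\tau USAH^2}n\Big)+\delta H.$$

The proof is in Appendix F. The first assertion can replace the clustering guarantee in the proof of Theorem 7 of [1]. That theorem therefore holds with the horizon above and without its clustering requirement $n_1$.

The second assertion needs no lower bound on $P_{\min}$ or $d_m$. Its leading term matches the one Yin and Wang [13] obtain without confounding.

**Theorem 5 (Lower Bounds with Separation).**

*(a) Let $\tau\ge16$ and $H\ge2$. Under Assumptions 1–3, with $U=1$ and $t_{mix}=3$, any estimator errs on some model by at least $cH\min\{1,\sqrt{\tau/n}\}$ with probability at least $1/3$.*

*(b) For all $t\ge2$ and $H\ge3$, there are a policy and two models satisfying Assumptions 1–3 with $U=2$, $t_{mix}\le Ct$, $\alpha=1/8$, $\Delta=1/\sqrt2$ and $\tau=6$. Their trajectory laws are equal, and their values differ by at least $(H-2)e^{-2H/t}/4$.*

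Part (a) is the familiar unconfounded bound, checked within our class. Part (b) shows that error $\varepsilon H$ requires $H=\Omega(t_{mix}\log(1/\varepsilon))$, even with infinite data. The horizon lower bound in [1] does not depend on the accuracy.

## 5 Policy Optimization

The policy gradient theorem of [1] assumes separation and guarantees an approximate stationary point. Since Theorem 2 is uniform over $\Pi$, it gives a global guarantee without separation.

**Corollary 6.** *In the setting of Theorem 2, let $\hat\pi$ maximize $V_{\hat M}$ over $\Pi$. With probability at least $1-\delta$,*
$$\sup_{\pi\in\Pi}V_M(\pi)-V_M(\hat\pi)\le2H\tau t_{mix}(C\log(Uk))^C/k.$$

## 6 Conclusion and Future Work

Under mixing and stationary coverage, evaluation under global confounding does not need separation. Dropping separation changes the minimax rate from $1/\sqrt n$ to $1/\log n$.

Several gaps remain. The bounds in Corollary 3 differ by $t_{mix}$ and by a large power of $\log U$, which we have not optimized. For fixed $\varepsilon$, $\tau$ and $t_{mix}$, our sample complexity is quasi-polynomial in $U$, and we do not know whether it can be made polynomial. Finally, Algorithm 1 is an exhaustive search, and we make no claim that it is computationally efficient.

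## References

[1] C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, A. Tewari. Offline policy evaluation and optimization under confounding. arXiv:2211.16583.

[2] C. Kausik, K. Tan, A. Tewari. Learning mixtures of Markov chains and MDPs. arXiv:2211.09403.

[3] J. Lee, Y. Jedra, A. Proutière, S.-Y. Yun. Near-optimal clustering in mixture of Markov chains. arXiv:2506.01324.

[4] F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920.

[5] J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.

[6] J. Li, Y. Rabani, L. Schulman, C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. arXiv:1504.02526.

[7] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

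[8] L. Davezies, X. D'Haultfœuille, L. Laage. Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

[9] J. Beyhum, G. Dhaene, C. Pakel, M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

[10] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.

[11] R. Fonteneau, S. Murphy, L. Wehenkel, D. Ernst. Model-free Monte Carlo-like policy evaluation. AISTATS, 2010.

[12] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. AAAI, 2016.

[13] M. Yin, Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.

[14] N. Kallus, M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. JMLR, 2020.

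[15] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.

[16] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoretical Computer Science, 1986.

[17] R. Beigel, N. Reingold, D. Spielman. The perceptron strikes back. Structure in Complexity Theory, 1991.

[18] A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. IEEE Transactions on Information Theory, 2024.

[19] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. Annals of Probability, 1994.

[20] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

## Appendix A. Lower Bounds

We use the two-point method. If two models give laws for the whole data set within total variation $1/3$, then on one of them any estimator errs by at least half the difference in values, with probability at least $1/3$.

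### A.1 A Two-State Family

**Environment.** The states are $0$ and $1$, every episode starts at $0$, and $r(s,a)=s$. There are three actions.

- *Wait* keeps the state.
- *Reset* draws a uniform state.
- *Try* moves $0$ to $1$ with probability $y$, and otherwise keeps the state.

**Policies.** The behavior policy resets with probability $1/2$, tries with probability $\lambda/H$, and otherwise waits. The evaluation policy tries with probability $\rho/H$ and otherwise waits. We require $\lambda\le H/4$, $\tau\ge16$ and $\rho\le\min\{1,\tau\lambda/4\}$.

**Assumptions.** Two behavior chains driven by the same actions can be coupled at the first reset, so $t_{mix}\le3$. Each state has behavior probability at least $1/4$ at all times $h\ge2$ and in stationarity. The action ratios are at most $4$ for waiting and $\tau/4$ for trying. Hence Assumptions 3 and 4 hold.

**Value.** The value is $V(y)=\sum_{h=1}^H\big(1-(1-\rho y/H)^{h-1}\big)$. For $H\ge2$,
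$$V(0)=0,\qquad V'(y)\ge\frac{\rho(H-1)}{2e}\ge\frac{\rho H}{11}.\tag{1}$$

### A.2 Proof of Theorem 1

Put $k=U-1$ and
$$\lambda_{\max}=\frac k{16}\,n^{-1/U},\qquad\lambda_{\min}=\frac{\lambda_{\max}}{k^2},\qquad\rho=\min\Big\{1,\frac{\tau\lambda_{\min}}4\Big\}.$$

**Weights.** Let $T$ be the degree-$k$ Chebyshev polynomial rescaled to $[\lambda_{\min},\lambda_{\max}]$, and let $\lambda_0,\dots,\lambda_k$ be the points where it equals $\pm1$. Lagrange interpolation gives numbers $c_i$ such that $\sum_ic_if(\lambda_i)=f(0)$ for every polynomial $f$ of degree at most $k$. Both $c_i$ and $T(\lambda_i)$ alternate in sign, so
$$\sum_i|c_i|=|T(0)|\le\Big(\frac{k+1}{k-1}\Big)^k\le9.$$
The normalized weights $\nu_i=c_i/\sum_j|c_j|$ therefore satisfy
$$\sum_i|\nu_i|=1,\qquad\sum_i\nu_i\ge\frac19,\qquad\sum_i\nu_i\lambda_i^j=0\quad(1\le j\le k).$$

**Models.** In model $M_\pm$, component $i$ has weight $|\nu_i|$, parameter $\lambda_i$, and $y=\mathbf 1\{\pm\nu_i>0\}$. By (1), the values of $M_+$ and $M_-$ differ by $V(1)\sum_i\nu_i\ge\rho H/99$.

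**Observations.** Let $L(\lambda,y)$ be the trajectory law of one component, and put $R(\lambda)=L(\lambda,1)-L(\lambda,0)$. This is a vector-valued polynomial $\sum_jR_j\lambda^j$. Its constant term is zero, because the behavior policy never tries when $\lambda=0$. For complex $\lambda$,
$$\|L(\lambda,y)\|_1\le\big(\tfrac12+|\lambda|/H+|\tfrac12-\lambda/H|\big)^H\le e^{2|\lambda|}.$$
Cauchy's estimate on the circle $|\lambda|=k/4$ gives $\|R_j\|_1\le2e^{k/2}(4/k)^j$. Hence
$$\|\mathcal L_{M_+}-\mathcal L_{M_-}\|_1=\Big\|\sum_i\nu_iR(\lambda_i)\Big\|_1\le2e^{k/2}\sum_{j>k}\Big(\frac{n^{-1/U}}4\Big)^j\le\frac1{4n}.$$
The two data sets are thus within total variation $1/8$. Since $\rho\ge\min\{1,\tau n^{-1/U}/(64U)\}$, the theorem follows. ∎

### A.3 Stepwise Coverage Is Not Enough

Take $\lambda=\rho=0$ in A.1 and add a new initial state with reward $0$. From it, trying leads to state $1$ with probability $y$, and every other outcome leads to state $0$. At this state the behavior policy tries with probability $q$ and otherwise waits, while the evaluation policy always tries.

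Compare the equal mixture of $(q,y)=(1/4,1)$ and $(3/4,0)$ with the single component $(1/2,1/4)$. In both, the initial action is a try with probability $1/2$ and a successful try with probability $1/8$. Their trajectory laws are therefore equal. Both satisfy Assumptions 1 and 3 with $t_{mix}=3$ and $\tau=8$, but their values are $(H-1)/2$ and $(H-1)/4$.

### A.4 Proof of Theorem 5

**(a)** Use A.1 with $\rho=1$ and $\lambda=4/\tau$. Compare $y=1/2+\eta$ with $y=1/2$, where $\eta=\frac1{16}\min\{1,\sqrt{\tau/n}\}$. The expected number of logged tries is $n\lambda$, so the KL divergence between the data sets is at most $4n\lambda\eta^2\le1/16$. Pinsker's inequality and (1) finish the proof.

**(b) Environment.** The states are $0$, $1$ and a corridor $z_1,\dots,z_{H+1}$. Episodes start at $z_1$. State $1$ has reward $1$, and all other states have reward $0$.

In the corridor, the action *leave* leads to $0$. The action *continue* advances one position, or leads to $0$ from the last position. From states $0$ and $1$, either action leads to state $u\in\{0,1\}$ with probability $3/4$ and to $1-u$ otherwise.

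**Policies.** The evaluation policy always plays *leave*. The behavior policy is uniform at states $0$ and $1$, so Assumption 2 holds with the stated constants.

Put $q=1-1/t$. We define $P(u)$ and the behavior policy in the corridor through the joint law of $u$ and the leaving time. For each $u$, assign mass $1/4$ to leaving at step $1$, and mass $(1-q)q^{h-2}/4$ to leaving at step $h$ for $2\le h\le H$. The remaining mass $q^{H-1}/2$ leaves at step $H+1$. Assign all of it to $u=0$ in one model and to $u=1$ in the other.

**Assumptions.** The total mass that reaches $z_h$ is $q^{h-2}/2$ for $h\ge2$. Hence the conditional probability of leaving is at least $1/(2t)$ at every position, and $t_{mix}\le Ct$. At the first position it is at least $1/3$, which gives Assumption 3 with $\tau=6$.

**Observations and values.** Episodes that stay in the corridor all produce the same record, so the two trajectory laws agree. The component values are $V_u=(H-2)(1/4+u/2)$. The model values therefore differ by $(H-2)q^{H-1}/4$, and $q\ge e^{-2/t}$. ∎

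## Appendix B. Consequences of Mixing

Write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use three elementary facts:
$$\sum|P-Q|\,|f|\le\mathrm{Hel}(P,Q)\sqrt{2P(f^2)+2Q(f^2)},\tag{2}$$
$$P(f)\le2Q(f)+2\|f\|_\infty\mathrm{Hel}^2(P,Q)\quad\text{for }f\ge0,\tag{3}$$
$$\mathrm{Hel}^2(P,Q)\le\sum\frac{(P-Q)^2}{P+Q},\qquad\text{with }0/0=0.\tag{4}$$

A *transition* is $e_h=(x_h,s_{h+1})$. Its stationary law in component $i$ is $\theta_i(x,s')=d_i(x)P_i(s'\mid x)$. Put $D_{ij}=\mathrm{Hel}^2(\theta_i,\theta_j)$. Under Assumption 1, the distance to stationarity after $m$ steps is at most $2^{-\lfloor m/t_{mix}\rfloor}$.

**Lemma 7.** *For a stationary behavior chain with transition law $\theta$,*
$$\mathrm{Var}\Big(\sum_{h=1}^bf(e_h)\Big)\le15\,t_{mix}\,b\,\theta(f^2).$$

*Proof.* Consider the operator $f\mapsto\mathbb E[f(e_{1+m})\mid e_1]-\theta(f)$. Its norm is at most $2$ on $L^1(\theta)$ and at most $2\cdot2^{-\lfloor(m-1)/t_{mix}\rfloor}$ on $L^\infty(\theta)$. By the Riesz–Thorin theorem, its norm on $L^2(\theta)$ is at most the geometric mean of these two bounds. These means sum over $m\ge1$ to at most $7t_{mix}$. Summing the covariances gives the claim. ∎

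**Lemma 8.** *Let $Q_i$ be the law of $b$ consecutive stationary transitions in component $i$. If $\mathrm{Hel}(Q_i,Q_j)\le\omega\le1/2$, then $D_{ij}\le40\,t_{mix}\omega^2/b$.*

*Proof.* Let $f=(\theta_i-\theta_j)/(\theta_i+\theta_j)$ and $\Lambda=\theta_i(f)-\theta_j(f)$. Then $\Lambda=\theta_i(f^2)+\theta_j(f^2)$, and $\Lambda\ge D_{ij}$ by (4).

Let $F$ be $\sum_{h\le b}f(e_h)$ minus the midpoint of its means under $Q_i$ and $Q_j$. By (2) and Lemma 7,
$$b^2\Lambda^2=(Q_i(F)-Q_j(F))^2\le\omega^2\big(30\,t_{mix}b\Lambda+b^2\Lambda^2\big).$$
Rearranging, with $\omega^2\le1/4$, gives the result. ∎

## Appendix C. A Second-Order Expansion of the Value

Fix $\pi$. In this appendix, divide all rewards by $H$. Let $v_i\in[0,1]$ be the resulting value in component $i$, and let $f_{j,h}$ be the state value function at step $h$ in component $j$. Define
$$\psi_j(x,s')=\sum_{h=1}^H\frac{d^\pi_{j,h}(x)}{d_j(x)}\Big(f_{j,h+1}(s')-P_j(f_{j,h+1}\mid x)\Big),$$
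with $\psi_j=0$ where $d_j(x)=0$. This is the usual doubly robust correction [14]. We bound its remainder using only the stationary transition laws.

**Lemma 9.** *Suppose components $i$ and $j$ satisfy Assumption 4, and $\tau HD_{ij}\le\gamma\le1/2$. Then*
$$|v_i-v_j-\theta_i(\psi_j)|\le C\gamma\sqrt{\log(1/\gamma)},\qquad\theta_i(\psi_j^2)\le3\tau H.$$

*Proof.* Let $\mu_i,\mu_j$ be the path laws under $\pi$, with expectations $\mathbb E_i,\mathbb E_j$. Put
$$z(x)=\mathrm{Hel}^2\big(P_i(\cdot\mid x),P_j(\cdot\mid x)\big),\qquad W=\sum_hz(x_h),$$
$$g_h(x)=(P_i-P_j)(f_{j,h+1}\mid x),\qquad\sigma_h(x)=\mathrm{Var}_{P_j(\cdot\mid x)}(f_{j,h+1}).$$
Total variation is at most Hellinger distance, which gives the first bound below. Applying (2) and (3) to the centered function $f_{j,h+1}-P_j(f_{j,h+1}\mid x)$ gives the second:
$$|g_h|\le\sqrt z,\qquad|g_h|\le3\sqrt{z\sigma_h}+2z.\tag{5}$$
Returns lie in $[0,1]$, so the law of total variance gives
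$$\mathbb E_j\Big[\sum_{h'\ge h}\sigma_{h'}(x_{h'})\,\Big|\,x_h\Big]\le1.\tag{6}$$
By telescoping, $\mathbb E_i[\sum_{h'\ge h}g_{h'}(x_{h'})\mid x_h]$ is the difference between the two action value functions at step $h$. It therefore lies in $[-1,1]$. In particular,
$$v_i-v_j=\mathbb E_i\sum_hg_h(x_h).$$

**Step 1: the second moment.** Coverage gives $\|\psi_j\|_\infty\le\tau H$. Cauchy–Schwarz and (6) give $\theta_j(\psi_j^2)\le\tau H$. Then (3) gives $\theta_i(\psi_j^2)\le2\tau H+2(\tau H)^2D_{ij}\le3\tau H$.

**Step 2: the path laws are close.** Taking marginals shows that $\mathrm{Hel}^2(d_i,d_j)\le D_{ij}$. The triangle inequality then gives $d_i(z)\le4D_{ij}$ and $d_j(z)\le4D_{ij}$. By coverage, $\mathbb E_iW\le4\gamma$ and $\mathbb E_jW\le4\gamma$.

We next prove a form of Hellinger subadditivity (cf. [15]). Under $\mu_j$, let $Y_h$ be the square root of the likelihood ratio of $\mu_i$ to $\mu_j$ over the first $h$ transitions, with $Y_0=1$. Given the past and $x_h$, the variable $Y_h$ has mean $Y_{h-1}(1-z(x_h)/2)$ and second moment at most $Y_{h-1}^2$. The conditional expected increment of $(Y_h-1)^2$ is therefore at most $Y_{h-1}z(x_h)$.

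Stop the process when it first exceeds $2$. The stopped value of $(Y-1)^2$ has mean at most $2\mathbb E_jW$, and it dominates $(1-Y_H)_+^2$. Hence $\sum(\sqrt{\mu_j}-\sqrt{\mu_i})_+^2\le2\mathbb E_jW$. Adding the symmetric bound yields
$$\mathrm{Hel}^2(\mu_i,\mu_j)\le16\gamma.\tag{7}$$

**Step 3: replacing $\mathbb E_i$ by $\mathbb E_j$.** Let $K=3\lceil\log_2(1/\gamma)\rceil$. Let $T$ be the first $h$ with $\sum_{h'\le h}\sigma_{h'}(x_{h'})>K$, or $H+1$ if there is none.

The summands are at most $1$. By (6) and Markov's inequality, the sum crosses each successive multiple of $3$ with conditional $\mu_j$-probability at most $1/2$. Thus $\mu_j(T\le H)\le\gamma$. By (3) and (7), $\mu_i(T\le H)\le34\gamma$.

Consider first the terms $g_h(x_h)$ with $h\ge T$. Under $\mu_i$, their expected sum has absolute value at most $34\gamma$, by the telescoping identity. Under $\mu_j$, (5), (6) and Cauchy–Schwarz bound it by
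$$3\sqrt{\mathbb E_jW\cdot\mu_j(T\le H)}+2\mathbb E_jW\le14\gamma.$$

By (5), the terms with $h<T$ have a sum of absolute value at most $3\sqrt{KW}+2W$. Apply (2) and (7) to $\sqrt W$, and bound the contribution of $2W$ by $2\mathbb E_iW+2\mathbb E_jW$. This shows that the expectations of this sum under $\mu_i$ and $\mu_j$ differ by at most $48\sqrt K\gamma+16\gamma$. Altogether,
$$\Big|v_i-v_j-\mathbb E_j\sum_hg_h(x_h)\Big|\le C\sqrt K\gamma.$$

**Step 4: the stationary weights.** By definition,
$$\theta_i(\psi_j)=\sum_h\sum_{x:\,d_j(x)>0}d^\pi_{j,h}(x)\frac{d_i(x)}{d_j(x)}g_h(x).$$
By coverage, (5) and (2), this differs from $\mathbb E_j\sum_hg_h(x_h)$ by at most
$$\tau H\sum_x|d_i(x)-d_j(x)|\sqrt{z(x)}\le4\tau HD_{ij}\le4\gamma.\qquad∎$$

## Appendix D. A Polynomial Partition of Unity

Say that a polynomial has *size* at most $\kappa\ge1$ if its degree is at most $\kappa$ and its coefficients have absolute sum at most $e^\kappa$. Sizes add under products. A sum of $J$ polynomials of size $\kappa$ has size at most $\kappa+\log J$. Substituting polynomials of size $\kappa'$ into one of size $\kappa$ gives size at most $2\kappa\kappa'$.

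The first lemma is the classical Jackson kernel construction.

**Lemma 10.** *Let $0\le y_0<y_1\le1$ with $\sqrt{y_1}-\sqrt{y_0}\ge w>0$, and let $0<\xi\le1/2$. There is a polynomial of size at most $C\log(1/\xi)/w$ that maps $[0,1]$ into $[0,1]$, is at most $\xi$ on $[0,y_0]$, and is at least $1-\xi$ on $[y_1,1]$.*

*Proof.* Write $y=\sin^2(\vartheta/2)$. The angles in $[0,\pi]$ corresponding to $y_0$ and $y_1$ differ by at least $2w$. Let $\vartheta_*$ be their midpoint. On the circle, convolve $\mathbf 1\{|\vartheta|\ge\vartheta_*\}$ with the probability density proportional to
$$\Big(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\Big)^{2r},\qquad m=\lceil8\pi/w\rceil.$$
The base is at least $1/2$ for $|\vartheta|\le1/m$, and its absolute value is at most $\pi/(m|\vartheta|)$. The mass outside $[-w,w]$ is therefore at most $mw(2\pi/(mw))^{2r}\le27\cdot16^{-r}$. Choose $r=O(\log(1/\xi))$ to make this at most $\xi$.

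The convolution is a cosine polynomial of degree at most $mr$, with coefficients of absolute value at most $2$. Finally, $\cos j\vartheta$ is a polynomial in $y$ of degree $j$ whose coefficients have absolute sum at most $6^j$. ∎

The next lemma combines many tests at a cost polylogarithmic in their number. This is possible because accuracy is needed only at finitely many given points. The proof adapts random isolation [16] and probabilistic polynomials for OR [17] to non-Boolean inputs.

**Lemma 11.** *Let $\ell$ be an integer larger than a suitable absolute constant. Let $\mathcal Y\subset[0,1]^d$, where $d\le2^\ell$ and $|\mathcal Y|\le2^\ell$. There is a polynomial of size at most $\ell^C$ that is within $2^{-\ell}$ of*
$$F(y)=\prod_{a=1}^d(1-y_a^\ell)$$
*at every $y\in\mathcal Y$.*

*Proof.* Put $Z(y)=\sum_ay_a^\ell$, so that $F\le e^{-Z}$. Truncated inclusion–exclusion approximates $F$ where $Z$ is moderate. We multiply it by a cutoff that nearly vanishes at those points of $\mathcal Y$ where $Z$ is large.

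**Step 1: random subsets.** Let $p=8\ell$ and $K=\ell^9$. Choose thresholds $t_0<\dots<t_J=1$ with
$$t_0\in(1/4,1/2],\qquad(t_{g+1}/t_g)^\ell=1+\frac1{2p}.$$
Then $J=O(\ell^2)$. Put $K'=1+4(J+1)pK$ and $m_g(y)=\#\{a:y_a\ge t_g\}$.

Call $(g,q)$ *admissible* if $g<J$ and $q$ is an integer power of $1+1/p$ with $2^{-\ell}\le q\le t_g^\ell/K$. For each admissible $(g,q)$, draw $\ell^2$ independent sets $I\subseteq[d]$, each containing every index independently with probability $q$. This gives $O(\ell^6)$ pairs $(g,I)$. We claim that with positive probability both of the following hold for all $y\in\mathcal Y$.

- **(i)** If $Z(y)\le K$, then every pair $(g,I)$ has at most $p/2$ indices $a\in I$ with $y_a\ge t_g$.
- **(ii)** If $Z(y)\ge K'$, then some pair $(g,I)$ has exactly $p$ indices $a\in I$ with $y_a\ge t_g$, and all of these satisfy $y_a\ge t_{g+1}$.

For (i), the count is binomial with mean $qm_g\le qZ/t_g^\ell\le1$. It reaches $4\ell$ with probability at most $1/(4\ell)!$. For large $\ell$, a union bound over points and pairs gives a failure probability below $1/2$.

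For (ii), coordinates below $t_0$ contribute at most $1$ to $Z$, so $Z\le1+2\sum_gm_gt_g^\ell$. Hence $\max_gm_gt_g^\ell\ge2pK$. Since $m_0t_0^\ell\le1$, the maximum is attained at an index of the form $g+1$ with $g\ge0$. For this $g$,
$$m_g\le\Big(1+\frac1{2p}\Big)m_{g+1},\qquad m_gt_g^\ell\ge pK.$$
Let $q$ be the largest power of $1+1/p$ not exceeding $p/m_g$. The second inequality, together with $m_g\le2^\ell$, shows that $(g,q)$ is admissible.

By Stirling's formula, a set drawn at rate $p/m_g$ contains exactly $p$ of the $m_g$ indices with probability at least $c/\sqrt p$. Lowering the rate to $q$ loses at most a factor $(1+1/p)^p\le e$. Given this event, the first inequality and a union bound show that all $p$ indices satisfy $y_a\ge t_{g+1}$ with probability at least $1/2$.

All $\ell^2$ sets therefore fail with probability at most $e^{-c\ell^{3/2}}$. For large $\ell$, a union bound over $\mathcal Y$ again gives a failure probability below $1/2$. This proves the claim. Fix sets for which (i) and (ii) hold.

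**Step 2: the cutoff.** Put $r=\lceil e^2K'\rceil$ and $\xi=e^{-K}4^{-\ell(r+1)}$. Let $s_g$ be the polynomial of Lemma 10 for $t_g$, $t_{g+1}$ and $\xi$. Its size is $O(\ell^2\log(1/\xi))$. Define
$$X_{g,I}(y)=\sum_{a\in I}s_g(y_a),\qquad\chi(y)=\prod_{(g,I)}\Big(1-\big(X_{g,I}(y)/p\big)^{4\ell}\Big).$$
On $\mathcal Y$, the cutoff has three properties.

- Each factor has absolute value at most $2^{4\ell^2}$. Hence $|\chi|\le e^{O(\ell^8)}\le e^{K/2}$, and the same bound holds for any subproduct.
- If $Z\le K$, then (i) gives $X_{g,I}\le p/2+2^\ell\xi\le2p/3$ for every pair. Hence $|\chi-1|\le O(\ell^6)4^{-\ell}\le2^{-\ell-1}$.
- If $Z\ge K'$, then (ii) gives a pair with $|X_{g,I}-p|\le2^\ell\xi$. By the mean value theorem its factor has absolute value at most $2^\ell\xi$. Hence $|\chi|\le2^\ell\xi e^{K/2}$.

**Step 3: inclusion–exclusion.** Let
$$B(y)=\sum_{I\subseteq[d],\ |I|<r}(-1)^{|I|}\prod_{a\in I}y_a^\ell.$$
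On the cube, $|B|\le4^{\ell r}$. Bonferroni's inequalities give $|B-F|\le Z^r/r!$, which is at most $e^{-r}\le e^{-K}$ when $Z\le K'$. Therefore
$$|\chi B-F|\le\begin{cases}e^{-K/2}+2^{-\ell-1},&Z\le K,\\2e^{-K/2}+e^{-K},&K<Z<K',\\2^{-\ell}e^{-K/2}+e^{-K},&Z\ge K'.\end{cases}$$
Each bound is at most $2^{-\ell}$. Since $r$ and $\log(1/\xi)$ are polynomial in $\ell$, so is the size of $\chi B$. ∎

We now apply this to polynomials whose variables are probabilities $Q(E)$ of events.

**Lemma 12.** *Let $Q_1,\dots,Q_N$ be distributions on a finite set, and let $\omega,\zeta\in(0,1/2]$. There are polynomials $\phi_1,\dots,\phi_N$ in event probabilities, each of size at most*
$$\frac1\omega\Big(C_1\log\frac N{\omega\zeta}\Big)^{C_1},$$
*and numbers $w_{ij}\ge0$ such that*
$$|\phi_j(Q_i)-w_{ij}|\le\zeta,\qquad\sum_jw_{ij}=1,\qquad w_{ij}=0\ \text{ if }\ \mathrm{Hel}(Q_i,Q_j)>\omega.$$
*Here $C_1\ge1$ is an absolute constant.*

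*Proof.* Choose $\ell=O(\log(N/(\omega\zeta)))$ large enough for Lemma 11, with $2^\ell\ge N/\omega$ and $4(N+\ell)2^{-\ell}\le\zeta$. Call $a$ and $j$ *far* if $\mathrm{Hel}(Q_a,Q_j)>\omega$.

**Step 1: one test for each far pair.** This step is a reverse data processing argument, as in [18]. Let $f=(Q_a-Q_j)/(Q_a+Q_j)$. By (4), $\sum f^2(Q_a+Q_j)>\omega^2$. Points with $|f|\le\omega/2$ contribute at most $\omega^2/2$.

Split the remaining points into $O(\ell)$ classes according to the sign of $f$ and the dyadic range of $|f|$. Some class $E$ contributes at least $c\omega^2/\ell$. On $E$, the sign of $f$ is constant and $|f|$ varies by at most a factor $2$. Therefore
$$\big(\sqrt{Q_a(E)}-\sqrt{Q_j(E)}\big)^2\ge\frac{(Q_a(E)-Q_j(E))^2}{2(Q_a(E)+Q_j(E))}\ge\frac{c\,\omega^2}\ell.$$
Lemma 10 now gives a polynomial $y_{aj}$ in $Q(E)$, of size $O(\ell^{3/2}/\omega)$ and with values in $[0,1]$, such that $y_{aj}(Q_a)\ge1-4^{-\ell}$ and $y_{aj}(Q_j)\le4^{-\ell}$.

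**Step 2: bumps.** Consider the product of $1-y_{aj}^\ell$ over all $a$ far from $j$. It lies in $[0,1]$, is at least $1-2^{-\ell}$ at $Q_j$, and is at most $2^{-\ell}$ at every far $Q_a$.

By Lemma 11, some polynomial $R_j$ of size $\ell^C/\omega$ approximates this product within $2^{-\ell}$ at all $N$ distributions. Put
$$\beta_j=\frac{R_j+2^{-\ell}}{1+2^{1-\ell}}.$$
At these distributions, $\beta_j$ lies in $[0,1]$. Moreover, $\beta_j(Q_j)\ge1-3\cdot2^{-\ell}$, and $\beta_j(Q_a)\le3\cdot2^{-\ell}$ for far $a$.

**Step 3: the partition.** Put
$$\tilde w_{ij}=\beta_j(Q_i)^\ell\prod_{a<j}\big(1-\beta_a(Q_i)^\ell\big).$$
A second application of Lemma 11 gives polynomials $\phi_j$ of size $\ell^C/\omega$ with $|\phi_j(Q_i)-\tilde w_{ij}|\le2^{-\ell}$. The sum over $j$ telescopes:
$$\sum_j\tilde w_{ij}=1-\prod_j\big(1-\beta_j(Q_i)^\ell\big)\in[1-3\ell2^{-\ell},\,1].$$
Define $w$ by setting the far entries of $\tilde w$ to zero and adding the missing mass in row $i$ to entry $(i,i)$. No entry changes by more than $3(N+\ell)2^{-\ell}$. ∎

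## Appendix E. Proof of Theorem 2

**Proposition 13 (Stability of the Value).** *Let $M$ and $M'$ satisfy Assumptions 1 and 4 for $\pi$. Let $k\ge2$ be an integer with $H\ge Ct_{mix}k^2$. If $\|\mathcal L_M-\mathcal L_{M'}\|_1\le e^{-4k}$, then*
$$|V_M(\pi)-V_{M'}(\pi)|\le H\tau t_{mix}(C\log(Uk))^C/k.$$

*Proof.* List the components of both models as $1,\dots,N$, where $N\le2U$. Let $\nu_i$ be the weight of component $i$, with a minus sign if it belongs to $M'$. Then $\sum_i|\nu_i|=2$, and the difference in values is $H\sum_i\nu_iv_i$.

**Parameters.** Set
$$\kappa=\big(C_1\log(N^2k^5)\big)^{C_1},\qquad\omega=\frac{2\kappa}k,\qquad\zeta=\frac1{Nk^4},\qquad\gamma=\frac{640\,\tau t_{mix}\kappa^2}k.$$
If $\gamma>1/2$, the claimed bound exceeds $H$ and there is nothing to prove. So assume $\gamma\le1/2$. Then $1/k\le\omega\le1/2$, $\tau t_{mix}\le k$, and $N\le e^k$.

**Blocks.** We use the blocking device of [19]. Put $b=\lfloor H/(2k)\rfloor\ge H/(4k)$. Divide the first $2kb$ transitions into $2k$ blocks of length $b$, and keep the even-numbered blocks. Let $Q_i$ be the stationary block law in component $i$.

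Given the earlier retained blocks, each retained block has a law within total variation $2^{-\lfloor b/t_{mix}\rfloor}$ of $Q_i$. Since $H\ge Ct_{mix}k^2$,
$$\Big\|\sum_i\nu_iQ_i^{\otimes k}\Big\|_1\le e^{-4k}+4k\,2^{-\lfloor b/t_{mix}\rfloor}\le2e^{-4k}.\tag{8}$$

**Local estimators.** Let $\bar\psi_j$ be the average of $\psi_j$ over one block. Let $T_j$ be $v_j$ plus the result of clipping $\bar\psi_j$ to $[-k^3,k^3]$. Thus $|T_j|\le2k^3$.

Suppose $\mathrm{Hel}(Q_i,Q_j)\le\omega$. Lemma 8 gives $\tau HD_{ij}\le\gamma$. Lemmas 7 and 9 then give
$$Q_i(\bar\psi_j^2)\le C+45\,t_{mix}\tau H/b\le Ck^2.$$
Clipping therefore changes the mean by at most $Q_i(\bar\psi_j^2)/k^3\le C/k$. Since $\gamma\ge1/k$, Lemma 9 yields
$$|Q_i(T_j)-v_i|\le C\gamma\sqrt{\log k}.\tag{9}$$

**Gluing.** Take $\phi_j$ and $w_{ij}$ from Lemma 12. Each $\phi_j$ has size at most $\kappa/\omega=k/2$. Define
$$F_i=\sum_j\phi_j(Q_i)\,Q_i(T_j).$$
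By (9) and the properties of $w$,
$$|F_i-v_i|\le2N\zeta k^3+\sum_jw_{ij}|Q_i(T_j)-v_i|\le C\gamma\sqrt{\log k}.\tag{10}$$

A monomial $Q(E_1)\cdots Q(E_m)$ is the mean of a product of indicators on $m$ independent blocks. The factor $T_j$ uses one more block. Hence $F_i=Q_i^{\otimes k}(G)$ for a single function $G$ that does not depend on $i$, with $|G|\le2Nk^3e^{k/2}$. By (8),
$$\Big|\sum_i\nu_iF_i\Big|\le4Nk^3e^{-7k/2}\le C/k.$$
Together with (10), this gives $|\sum_i\nu_iv_i|\le C\gamma\sqrt{\log k}$, which is the claimed bound. ∎

*Proof of Theorem 2.* A model has at most $4US^2A$ parameters in $[0,1]$. If two models agree within $\eta$ in every parameter, their trajectory laws are within $4USAH\eta$ in $\ell_1$. Choose one member of $\mathfrak M$ from each cell of a sufficiently fine parameter grid that meets $\mathfrak M$. This shows that
$$\log|\mathfrak N|\le CUS^2A\big(k+\log(USAH)\big).$$

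Let $\eta_n$ be the largest difference between empirical frequency and true probability over the events of Algorithm 1. The minimum-distance inequality [20, Theorem 6.3] states that
$$\|\mathcal L_{\hat M}-\mathcal L_M\|_1\le3\min_{M'\in\mathfrak N}\|\mathcal L_{M'}-\mathcal L_M\|_1+4\eta_n.$$
By Hoeffding's inequality, $\eta_n\le\sqrt{\log(2|\mathfrak N|^2/\delta)/(2n)}$ with probability at least $1-\delta$. For the stated $n$, this is at most $e^{-4k}/8$. On this event $\|\mathcal L_{\hat M}-\mathcal L_M\|_1\le e^{-4k}$.

Both $M$ and $\hat M$ belong to $\mathfrak M$, so Proposition 13 applies to every $\pi\in\Pi$. ∎

*Proof of Corollary 3.* For the lower bound, apply Theorem 1 with $\lceil\log n\rceil$ confounder values. For the upper bound, apply Theorem 2 with $\delta=1/n$ and $k=\lfloor\log n/(2C)\rfloor$, where $C$ is the constant of that theorem. Note that $k\le U$. If $k<2$, the upper bound is trivial. ∎

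*Proof of Corollary 6.* Apply the bound of Theorem 2 to $\pi$ and to $\hat\pi$, and use $V_{\hat M}(\pi)\le V_{\hat M}(\hat\pi)$. ∎

## Appendix F. Proof of Theorem 4

### F.1 Exact Clustering

Call a trajectory from component $u$ *good* if both of the following hold.

- **(i)** Every $x$ with $d_u(x)\ge\alpha$ is frequent.
- **(ii)** At every frequent $x$, the recorded law is at $\ell_2$ distance less than $\Delta/4$ from $P_u(\cdot\mid x)$.

By Assumption 2, two good trajectories are linked exactly when they come from the same component. It remains to bound the probability that a trajectory is not good.

**Condition (i).** Fix $x$ with $d_u(x)\ge\alpha$, and put $w=\lceil480\,t_{mix}/\alpha\rceil$. Divide the trajectory into $J\ge H/(4w)$ windows of length $2w$. Given the earlier windows, the second half of a window has a law within total variation $1/8$ of the stationary one.

By Lemma 7 and Chebyshev's inequality, each window therefore contains at least $\alpha w/2$ visits to $x$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, at least half of the windows do so, except with probability $e^{-J/8}$. This gives at least $\alpha H/16\ge2m$ visits. There are at most $1/\alpha$ such pairs $x$.

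**Condition (ii).** Generate the successors of each $x$ from its own independent sequence of draws from $P_u(\cdot\mid x)$. The empirical law of draws $m+1,\dots,2m$ has expected $\ell_2$ error at most $m^{-1/2}\le\Delta/8$. By the bounded differences inequality, this error reaches $\Delta/4$ with probability at most $e^{-m\Delta^2/64}$.

These draws are independent of the event that $x$ is visited at least $m$ times. At most $H/m$ pairs are visited that often, so the probabilities of these events sum to at most $H/m$. Condition (ii) thus fails with probability at most $(H/m)e^{-m\Delta^2/64}$.

Altogether, a trajectory fails to be good with probability at most
$$\frac C\alpha\exp\Big(-\frac{c\,\alpha H}{t_{mix}+\Delta^{-2}}\Big)\le\frac\delta n.$$
A union bound over the $n$ trajectories proves the first assertion.

### F.2 Evaluation

We analyze the algorithm as if it were given the true labels. Since $\hat V\in[0,H]$, this changes the expected error by at most $\delta H$. Condition on the labels.

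**Completed rollouts.** Complete every stopped rollout using fresh draws from $\pi$ and $P_u$. Given everything up to the actions at step $h$, the logged successors at that step are independent and have the correct laws. Distinct rollouts use distinct successors. The completed rollouts are therefore independent trajectories of $\pi$.

When $k_u\ge1$, each rollout has weight $n_u/(nk_u)\le6\tau/n$. The weights sum to at most $1$. Hence the Monte Carlo error of the completed rollouts has variance at most $6\tau H^2/n$. Clusters with $k_u=0$ contribute an error of at most $3\tau UH/n$.

**Stopped rollouts.** The number of rollouts in cluster $u$ that stop at $(h,x)$ is at most $(X-Y)_+$. Here $X\sim\mathrm{Bin}(k_u,d^\pi_{u,h}(x))$ counts completed rollouts at $(h,x)$, and $Y\sim\mathrm{Bin}(n_u,d^b_{u,h}(x))$ counts logged visits. Assumption 3 gives $\mathbb EY\ge3\mathbb EX$. Using $z_+\le e^{z/2}$ and Cauchy–Schwarz,
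$$\mathbb E(X-Y)_+\le\sqrt{\mathbb Ee^X\,\mathbb Ee^{-Y}}\le\exp\Big(\frac{(e-1)\mathbb EX-(1-e^{-1})\mathbb EY}2\Big)\le1.$$
At most $USAH$ rollouts stop in expectation. They contribute an expected error of at most $6\tau USAH^2/n$.

**Cluster weights.** Finally, remove the conditioning. The quantity $\sum_u(n_u/n)V_u(\pi)$ is an average of $n$ independent variables in $[0,H]$ with mean $V_M(\pi)$. Its expected error is at most $H/\sqrt n$.

Adding the four contributions, and using $\tau\ge1$, proves the second assertion. ∎
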